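# Random CNF-XOR Formulas of Moderate Clause Density Are LPN-Hard at the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based counters and samplers ask a SAT solver to solve a CNF formula conjoined with random XOR-clauses. On random CNF formulas these queries have been observed to scale exponentially, even when each part is easy alone. We prove conditional lower bounds that apply to every solver.

Assume that Learning Parity with Noise (LPN), in Alekhnovich's low-noise regime, is hard for polynomial-size circuits. Then no polynomial-time algorithm solves a random $k$-CNF-XOR formula within $O(\log n)$ XOR-clauses of the phase transition, and none refutes it at any XOR-clause density below 1. This holds for $k$-clause densities $r<1$ when $k=2$, $r\le2$ when $k=3$, $r\le2^k/(3k)$ for all $k\ge3$, and $r\le(1-o_k(1))2^k\ln k/k$ for large $k$.

LPN with lower polynomial noise gives the same conclusions for XOR-clauses of width $n^{1/2+\varepsilon}$. A stronger, exponential form of LPN gives $2^{\Omega(n)}$ lower bounds that extend a constant distance into the satisfiable region. The proofs rest on an unconditional reduction that hides LPN noise in a basis of local rearrangements of a solution.

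## 1 Introduction

Hashing-based algorithms estimate the number of solutions of a CNF formula by adding random XOR-clauses until only a few solutions survive [Chakraborty et al., 2013]. Their decisive queries therefore lie at the boundary between satisfiability and unsatisfiability. Dudek, Meel and Vardi [2016] proposed random $k$-CNF-XOR formulas as a model of these queries and proved a phase transition for them.

In later experiments, Dudek, Meel and Vardi [2017] found that CryptoMiniSAT scales exponentially on this model, with the worst exponent at the transition. This happened even where the CNF part and the XOR part were separately easy, and shorter XOR-clauses did not reliably help. They proved that distinct solutions lie at linear distance from each other, and suggested this separation as the cause.

This leaves open whether the difficulty belongs to the solver or to the formulas. Separation cannot decide the matter, since pure XOR formulas are separated and easy. Lower bounds for a particular proof system cannot decide it either, since a different algorithm might combine clause reasoning with linear algebra in a better way.

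We answer the question with a reduction from LPN, a standard assumption in cryptography [Blum et al., 1993; Alekhnovich, 2003]. Solving a CNF-XOR formula is a decoding problem whose error vector must satisfy the CNF part. Hardness does not follow from this analogy alone, because structure in the errors can make decoding easy [Arora and Ge, 2011]. The closest reductions we know treat noise that comes in independent batches [Golowich et al., 2024; Li et al., 2025] or has one error per block [Liu et al., 2024]. Our error vector is a single block of $n$ bits, tied together by overlapping hard constraints.

The main idea is to let each LPN noise bit switch on a local rearrangement of a hidden solution. A sparse set of rearrangements that do not interact permutes the solution space, so it preserves the uniform distribution on solutions. If the rearrangements span more dimensions than there are XOR-clauses, the resulting instance can be generated from LPN samples.

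To our knowledge, this gives the first lower bounds for random $k$-CNF-XOR formulas against all algorithms under standard LPN. Our contributions are as follows.

1. We give (in Section 3) an unconditional reduction from LPN to CNF-XOR formulas. It applies to every *mobile* CNF formula, meaning one whose typical solutions admit many independent local rearrangements.

2. We prove (in Section 4) that random $k$-CNF formulas are mobile at the densities listed in the abstract. For large $k$ these match, to leading order, the range of the polynomial-time algorithm of Coja-Oghlan [2010]. For $k=3$ we also cover every density, on the event that the formula has at least $2^{n/3}$ solutions.

3. We deduce (in Section 3) that at these densities, under low-noise LPN, solving is hard at the transition and refuting is hard at every XOR-clause density below 1. Hashing-based counters then need superpolynomial time on some formulas whose solutions can be approximately counted in polynomial time. Under exponential LPN, the bounds become $2^{\Omega(n)}$ and include a band of the satisfiable region.

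## 2 Notations and Preliminaries

We view assignments as vectors in $\mathbb F_2^n$. A CNF formula $F$ has solution set $S(F)$, of size $\#F$. We write $\log$ for the binary logarithm and $H(u)=-u\ln u-(1-u)\ln(1-u)$. An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$.

The formula $F_k(n,rn)$ consists of $\lceil rn\rceil$ independent uniform clauses, each on $k$ distinct variables. We call $(k,r)$ *admissible* if $r>0$ and one of the following holds:

- **(R1)** $k=2$ and $r<1$;
- **(R2)** $k=3$ and $r\le2$;
- **(R3)** $k\ge3$ and $r\le 2^k/(3k)$;
- **(R4)** $r\le(1-\zeta)2^k\ln k/k$ for some $\zeta\in(0,1)$, and $k$ exceeds a sufficiently large constant $k_0(\zeta)$.

The formula $Q^p(n,m)$ is a system $Ay=b$ of $m$ XOR-clauses. The entries of $A\in\mathbb F_2^{m\times n}$ are independent Bernoulli$(p)$ bits with $0<p\le1/2$, and $b$ is uniform. A random $k$-CNF-XOR formula with XOR-clause density $s$ is $F_k(n,rn)\wedge Q^p(n,\lceil sn\rceil)$. For a row $a$ of $A$ and a fixed vector $v$ of weight $w$,

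$$\Pr[a\cdot v=0]=\tfrac12+\tfrac12(1-2p)^w. \tag{1}$$

A standard second-moment argument (compare [Zhao et al., 2016]) places the transition at $m=\log\#F$.

**Lemma 1.** *Let $p\ge n^{-\kappa}$ for a constant $\kappa<1/2$, and let $m=\Theta(n)$. Then $F\wedge Q^p(n,m)$ is w.h.p. unsatisfiable if $m-\log\#F\to\infty$, and w.h.p. satisfiable if $\log\#F-m\to\infty$.*

*Proof.* The number $Z$ of solutions has mean $2^{-m}\#F$, which gives the first claim. Put $w_0=(\ln n)/p$. By (1), two assignments at distance at least $w_0$ both satisfy $Q^p(n,m)$ with probability at most $4^{-m}(1+n^{-2})^m$. Given that one assignment satisfies it, the expected number of others within distance $w_0$ that do so is at most $(n+1)^{w_0}(1-p)^m=o(1)$. Hence $\mathsf E[Z^2]\le(1+o(1))(\mathsf E[Z]^2+\mathsf E[Z])$, which gives the second claim. ∎

**Computational tasks.** Our algorithms are Boolean circuits with input $(A,b)$. They may depend arbitrarily on $F$, so unlimited preprocessing of the CNF part is allowed. They may use random coins from any distribution, since coins can be fixed by averaging. For $(A,b)$ drawn from $Q^p(n,m)$, a circuit

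- *solves* with probability $\sigma$ if, with probability at least $\sigma$, it outputs $y\in S(F)$ with $Ay=b$;
- *refutes* with probability $\sigma$ if it accepts with probability at least $\sigma$ and never accepts when such a $y$ exists;
- *detects planting* with advantage $\sigma$ if its acceptance probability changes by at least $\sigma$ when $b$ is replaced by $Ay$ for a uniform $y\in S(F)$.

**Learning Parity with Noise.** In $\mathrm{LPN}(d,N,\eta)$ one is given $(G,Gz+e)$ and must find $z$. Here $G\in\mathbb F_2^{N\times d}$ and $z\in\mathbb F_2^d$ are uniform, and $e$ has independent Bernoulli$(\eta)$ entries with $\eta\le1/2$. The problem is *$\lambda$-hard* if no circuit of size at most $2^\lambda$ succeeds with probability at least $2^{-\lambda}$. This forces $\lambda<d$, and it remains true when $N$ is decreased.

**Conjecture 1 (Low-noise LPN with exponent $\gamma\in[1/2,1)$).** *For all constants $B,c>0$, the problem $\mathrm{LPN}(d,\lceil Bd^{2\gamma}\rceil,d^{-\gamma})$ is $(c\log d)$-hard for all large $d$.*

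The case $\gamma=1/2$ is the regime of Alekhnovich's public-key cryptosystem, and it is our main assumption. We use the next conjecture only in Corollary 4.

**Conjecture 2 (Exponential LPN).** *For every $B$ there is $c>0$ such that, for every sufficiently small constant $\eta>0$, the problem $\mathrm{LPN}(d,\lceil Bd\rceil,\eta)$ is $(c\eta d)$-hard for all large $d$.*

Conjecture 2 is a much stronger kind of assumption and deserves more caution. Codes whose parity checks have polylogarithmic weight were recently decoded in subexponential time [arXiv:2612.45669]. We know of no such algorithm for the dense random codes in Conjecture 2.

**Mobility.** A *move* is a nonzero vector $v\in\mathbb F_2^n$, identified with the set of variables it flips. It is *valid* at $x\in S(F)$ if $x+v\in S(F)$. Two distinct moves *conflict* if some clause of $F$ meets both.

A satisfiable formula $F$ is *$(N,K,\xi)$-mobile* if there is a set $\mathcal V$ of moves such that:

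1. at most $K$ pairs of moves in $\mathcal V$ conflict;
2. for all but a fraction $\xi$ of the solutions $x$, the set $\mathcal V$ contains at least $N$ linearly independent moves that are valid at $x$.

For example, let $F$ be the 2-CNF formula describing the independent sets of a bounded-degree graph, and let $\mathcal V$ consist of the nonempty subsets of closed neighborhoods. Any vertex in an independent set can be removed. Any other vertex can be added while its neighbors are removed. These $n$ moves span $\mathbb F_2^n$, so $F$ is $(n,O(n),0)$-mobile.

## 3 The Hardness of CNF-XOR Formulas

Our main theorem transfers the hardness of LPN to every mobile formula, losing only a constant factor in the exponent.

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $K,\theta>0$ there is a constant $C$ such that the following holds for all large $n$. Let $F$ be $((1-\varepsilon/3)n,\,Kn,\,2^{-\theta n})$-mobile. Let $m\le(1-\varepsilon)n$, $p\in(0,1/2]$ and $d=\lfloor\varepsilon pn/8\rfloor$. Suppose that $\mathrm{LPN}(d,n,\eta)$ is $\lambda$-hard, where*

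$$\lambda\ge C(\log n+\eta^2n).$$

*Then for $F\wedge Q^p(n,m)$, no circuit of size $2^{\lambda/C}$*

*(a) detects planting with advantage $2^{-\lambda/C}$;*

*(b) refutes with probability $2^{-\lambda/C}$;*

*(c) solves with probability $2^{-\lambda/C}$, provided that $m\ge\log\#F-\lambda/C$.*

The proof is in Section 3.1. Theorem 9 below shows that $F_k(n,rn)$ satisfies the mobility hypothesis w.h.p. whenever $(k,r)$ is admissible. This gives two corollaries.

**Corollary 3.** *Assume Conjecture 1 with $\gamma=1/2$. Fix an admissible $(k,r)$, $p\in(0,1/2]$, $\varepsilon\in(0,1)$ and $c>0$. Then w.h.p. $F=F_k(n,rn)$ has the following properties for every $m\le(1-\varepsilon)n$.*

*(a) No circuit of size $n^c$ detects planting with advantage $n^{-c}$ or refutes with probability $n^{-c}$.*

*(b) If $m\ge\log\#F-c\log n$, no circuit of size $n^c$ solves with probability $n^{-c}$.*

*The same holds for $p=n^{-\kappa}$ with $0<\kappa<1/2$, assuming Conjecture 1 with $\gamma=1/(2-2\kappa)$.*

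*Proof.* In both cases $d^{2\gamma}=\Theta(n)$. Take $\eta=d^{-\gamma}$, so that $\eta^2n=O(1)$, and apply Theorem 2 with $\lambda=C(c+2)\log n$. ∎

**Corollary 4.** *Assume Conjecture 2. Fix an admissible $(k,r)$, $p\in(0,1/2]$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that w.h.p. $F=F_k(n,rn)$ has the following property. For every $m$ with*

$$\log\#F-\delta n\le m\le(1-\varepsilon)n,$$

*no circuit of size $2^{\delta n}$ solves or refutes with probability $2^{-\delta n}$.*

*Proof.* Here $n\le Bd$ for a constant $B$. Take $c$ from Conjecture 2 and a sufficiently small constant $\eta\le c/(2BC)$. Then $\lambda=c\eta d\ge2C\eta^2n$ satisfies the hypothesis of Theorem 2 for large $n$, and $\lambda=\Omega(n)$. ∎

By Markov's inequality, $\log\#F\le(1-\varepsilon)n$ w.h.p. when $\varepsilon$ is small in terms of $k$ and $r$. Both corollaries therefore include the transition. Where the transition has a limiting density $\phi_k(r)$, as in [Dudek et al., 2016], Corollary 4 applies to each fixed $s\in(\phi_k(r)-\delta,\phi_k(r))$. These formulas are w.h.p. satisfiable.

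For $k=3$ and arbitrary $r$, Theorem 9 shows that w.h.p. either $\#F<2^{n/3}$ or the conclusions of the corollaries hold, under the same conjectures. Dudek et al. [2017] observed runtime peaks near $(r,s)=(1,0.8)$, $(2,0.6)$ and $(3,0.4)$. The first two clause densities are admissible. The third is covered if its transition lies above $s=1/3$, as their experiments indicate.

Corollary 3 also limits hashing-based counting. Consider a counter that hashes over all variables, lists a cell with at most polynomially many solutions, and returns $2^m$ times the size of that cell. Whenever its answer is correct within a constant factor, it has found a solution with $m\ge\log\#F-O(\log n)$. Under Conjecture 1 it therefore needs superpolynomial time, whichever SAT solver it uses. Yet for large $k$ and $r\le2^{c_0k}$, with $c_0>0$ a small constant, $\#F$ can w.h.p. be approximated in polynomial time [Galanis et al., 2019]. On these formulas it is the hashing that creates the difficulty.

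Some restriction on $m$ is necessary at both ends. Take $p=1/2$. If $m\ge n-O(\log n)$, Gaussian elimination w.h.p. leaves polynomially many candidates. If $s<e^{-kr}$, then w.h.p. the columns of $A$ indexed by variables absent from $F$ have full row rank. Any solution of $F$ can then be corrected by Gaussian elimination.

### 3.1 Proofs

The reduction has three steps. We first replace a uniform solution of $F$ by a vector $x'+Le$, where $e$ is LPN noise and the columns of $L$ are moves. We next generate XOR-clauses $A$ with $ALG=0$, so that $A(x'+Le)$ can be computed from $Gz+e$. Finally, we turn a circuit that detects planting into one that recovers $z$.

The first lemma is the only place where the clauses of $F$ play a role.

**Lemma 5.** *Let $F$ be $(N,K,\xi)$-mobile, with $N$ an integer and $\xi<1$. Let $h:\mathbb F_2^n\to[0,1]$ have average $\bar h$ on $S(F)$. There are $x'\in\mathbb F_2^n$ and $L\in\mathbb F_2^{n\times N}$ of rank $N$ such that, for $e\sim\mathrm{Bernoulli}(\eta)^N$,*

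$$\mathsf E[h(x'+Le)]\ge\exp(-2\eta^2K)\,(\bar h-\xi).$$

*Proof.* Let $\mathcal V$ witness mobility, and call a solution *good* if $\mathcal V$ contains $N$ independent moves valid at it. For $\mathcal E\subseteq\mathcal V$ and $x\in S(F)$ define

$$T_{\mathcal E}(x)=x+\sum_{v\in\mathcal E,\ v\text{ valid at }x}v .$$

Suppose that no two moves of $\mathcal E$ conflict. Then each clause meets at most one move of $\mathcal E$. On the clauses meeting $v\in\mathcal E$, the assignment $T_{\mathcal E}(x)$ agrees with $x+v$ if $v$ is valid at $x$, and with $x$ otherwise. All other clauses are untouched, so $T_{\mathcal E}(x)\in S(F)$.

Whether $v$ is valid at a solution depends only on the clauses meeting $v$. On those clauses $T_{\mathcal E}(x)+v$ agrees with $x$ in the first case and with $x+v$ in the second. So $v$ is valid at $T_{\mathcal E}(x)$ exactly when it is valid at $x$. Thus $T_{\mathcal E}$ is an involution of $S(F)$, and for uniform $x\in S(F)$,

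$$\mathsf E_x\big[h(T_{\mathcal E}(x))\,\mathbf 1\{x\text{ good}\}\big]\ge\bar h-\xi .$$

Now put each move into $\mathcal E$ independently with probability $\eta$. Not containing a given pair is a decreasing event. By Harris's inequality, $\mathcal E$ is free of conflicts with probability at least $(1-\eta^2)^K\ge\exp(-2\eta^2K)$. Since $h\ge0$,

$$\mathsf E_{x,\mathcal E}\big[h(T_{\mathcal E}(x))\,\mathbf 1\{x\text{ good}\}\big]\ge\exp(-2\eta^2K)(\bar h-\xi).$$

For each good $x$, fix $N$ independent moves of $\mathcal V$ valid at $x$, and make them the columns of $L$. Let $e$ record which columns belong to $\mathcal E$. Let $x'$ be $x$ plus the other moves of $\mathcal E$ that are valid at $x$. Then $T_{\mathcal E}(x)=x'+Le$, and given $x$ and $x'$ the vector $e$ is Bernoulli$(\eta)^N$. Some choice of $x$ and $x'$ does at least as well as the average. ∎

The next lemma produces XOR-clauses of the required width that cancel the LPN secret. For dense-to-sparse reductions of a different kind, see [Bangachev et al., 2024].

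**Lemma 6.** *Let $L\in\mathbb F_2^{n\times N}$ have rank $N$. Suppose that $d\ge1$, $m\le2^d$ and $p(N-m)\ge4d$, and put $\tau=2^{-d}/3$.*

*(a) A Bernoulli$(p)$ matrix $A\in\mathbb F_2^{m\times n}$ has $\operatorname{rank}(AL)=m$ with probability at least $1-\tau$.*

*(b) A randomized circuit of size $n^{O(1)}$ maps $G\in\mathbb F_2^{N\times d}$ to a matrix $A$ with $ALG=0$. For uniform $G$, the law of $A$ is within total variation distance $\tau$ of the Bernoulli$(p)$ law.*

*Proof.* For a Bernoulli$(p)$ matrix $A$, put $M=\mathsf E\big[2^{d(m-\operatorname{rank}(AL))}\big]$. We first show that $M-1\le\tau$.

A Bernoulli$(p)$ vector lies in a given subspace of codimension $j$ with probability at most $(1-p)^j$, because on that subspace some $j$ coordinates are determined by the rest. The map $a\mapsto aL$ is onto $\mathbb F_2^N$. So each row of $AL$ lies in the span of the earlier rows with conditional probability at most $(1-p)^{N-m}\le\exp(-4d)$. Using $m\le2^d$,

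$$M-1\le\big(1+2^d\exp(-4d)\big)^m-1\le2\big(4\exp(-4)\big)^d\le\tau .$$

Part (a) follows, since $\Pr[\operatorname{rank}(AL)<m]\le M-1$.

For (b), choose a pattern $P\subseteq[m]\times[n]$ containing each position independently with probability $2p$. Using Gaussian elimination, output a uniform matrix $A$ among those supported on $P$ with $ALG=0$.

Compare this with a second experiment. Choose $P$ as before, then a uniform $A$ supported on $P$, and then a uniform $G$ with $ALG=0$. In this experiment $A$ is exactly Bernoulli$(p)$.

Given $P$, both experiments produce pairs $(A,G)$ with $A$ supported on $P$ and $ALG=0$. When either $A$ or $G$ is fixed, this condition consists of $md$ homogeneous linear equations in the other. So both experiments give each such pair probability at most $2^{md-|P|-Nd}$.

Each $A$ belongs to $2^{d(N-\operatorname{rank}(AL))}$ pairs. The sum of the upper bounds, averaged over $P$, is therefore $M$. Two probability measures dominated by a common measure of mass $M$ are at distance at most $M-1$. ∎

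We also need a search-to-decision reduction. The argument is that of Applebaum et al. [2009]. We include it because we need it separately for each noise vector.

**Lemma 7.** *Let $D'$ be a randomized circuit of size $T$. With $G$ and $w$ uniform and independent, put*

$$\alpha(z,e)=\Pr[D'(G,Gz+e)=1]-\Pr[D'(G,w)=1].$$

*If $\mathsf E_e|\alpha(z,e)|\ge\rho>0$ for every $z$, then a circuit of size $T(Nd/\rho)^{O(1)}$ solves $\mathrm{LPN}(d,N,\eta)$ with probability $\Omega(\rho^3)$.*

*Proof.* Given $(G,w)$ with $w=Gz+e$, choose a uniform $t\in\mathbb F_2^N$ and coins for $D'$. With these fixed, define $\chi(u)=D'(G+tu^{\mathsf T},w)$ for $u\in\mathbb F_2^d$.

For fixed $u,z,e$, the matrix $G'=G+tu^{\mathsf T}$ is uniform and independent of $t$, and $w=G'z+e+(u\cdot z)t$. So $(G',w)$ is an LPN instance with noise $e$ if $u\cdot z=0$, and is uniform otherwise.

For fixed $e$ and $z\ne0$, the Fourier coefficient $\hat\chi(z)=\mathsf E_u[\chi(u)(-1)^{u\cdot z}]$ therefore has mean $\alpha(z,e)/2$. It follows that $\mathsf E|\hat\chi(z)|\ge\rho/4$. Hence $|\hat\chi(z)|\ge\rho/8$ with probability at least $\rho/8$.

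The algorithm of Goldreich and Levin [1989] uses $(d/\rho)^{O(1)}$ time and queries to $\chi$. With probability at least $1/2$, it returns a list of $O(\rho^{-2})$ vectors that contains every vector whose coefficient has magnitude at least $\rho/8$. Output a random member of the list. ∎

Combining the three lemmas gives the reduction, which uses no hardness assumption.

**Lemma 8.** *Let $F$ be $(N,K,\xi)$-mobile with $N$ an integer, and suppose that $d\ge1$, $m\le2^d$ and $p(N-m)\ge4d$. Suppose that a circuit $D$ of size $T$ detects planting in $F\wedge Q^p(n,m)$ with advantage $\sigma$, and that*

$$\rho:=\tfrac12\exp(-2\eta^2K)(\sigma-\xi)\ge2^{-d}.$$

*Then a circuit of size $T(n/\rho)^{O(1)}$ solves $\mathrm{LPN}(d,N,\eta)$ with probability $\Omega(\rho^3)$.*

*Proof.* For $y\in\mathbb F_2^n$ put

$$h(y)=\big|\Pr[D(A,Ay)=1]-\Pr[D(A,b)=1]\big|.$$

The average of $h$ on $S(F)$ is at least $\sigma$. Lemma 5 gives $x'$ and $L$ with $\mathsf E[h(x'+Le)]\ge2\rho$. We build both into a circuit $D'$. On input $(G,w)$, it draws $A$ as in Lemma 6(b) and returns

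$$D\big(A,\;A(x'+Lw)\big).$$

If $w=Gz+e$, the second argument equals $A(x'+Le)$, since $ALG=0$. For fixed $z$ and $e$, the input to $D$ is then within distance $\tau$ of $(A,A(x'+Le))$ with $A$ Bernoulli$(p)$.

If $w$ is uniform, the second argument is uniform whenever $AL$ has rank $m$. The input to $D$ is then within distance $2\tau$ of $Q^p(n,m)$.

Hence $|\alpha(z,e)|\ge h(x'+Le)-3\tau$. The right side has mean at least $2\rho-2^{-d}\ge\rho$, so Lemma 7 applies. ∎

*Proof of Theorem 2.* Put $\mu=\lambda/C$. Then $\log n\le\mu$, $\eta^2n\le\mu$ and $\lambda<d\le n$. We first show that a violation of any part yields a circuit of size $2^{O(\mu)}$ that detects planting with advantage $2^{-2\mu-1}$, using $m$ or $m+1$ XOR-clauses.

For (a) this is immediate. For (b), a refuter never accepts a planted instance.

For (c), let $R$ solve with probability $2^{-\mu}$. Its success probability equals

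$$2^{-m}\sum_{y\in S(F)}\Pr[R(A,Ay)=y].$$

So on a planted instance, $R$ returns the planted solution with probability at least $2^{-\mu}2^m/\#F\ge2^{-2\mu}$. Given $m+1$ XOR-clauses, run $R$ on the first $m$ and accept if its output satisfies the last one. A random instance is accepted with probability $1/2$. A planted instance is always accepted when $R$ returns the planted solution. Otherwise, by (1), it is accepted with conditional probability at least $1/2$. The advantage is at least $2^{-2\mu-1}$.

Now let $N=\lceil(1-\varepsilon/3)n\rceil$. For large $n$ we have $p(N-m-1)\ge\varepsilon pn/2\ge4d$ and $m+1\le n\le2^d$. If $C\ge4/\theta$, then $2^{-\theta n}\le2^{-4\mu}\le2^{-2\mu-2}$. The quantity $\rho$ of Lemma 8 then satisfies

$$\rho\ge\exp(-2K\mu)\,2^{-2\mu-3},$$

which exceeds $2^{-d}$ when $C$ is large.

Lemma 8 gives a circuit of size $2^{O(\mu)}$ that solves $\mathrm{LPN}(d,N,\eta)$ with probability $2^{-O(\mu)}$. The implied constants depend only on $K$. For large $C$ this contradicts $\lambda$-hardness. ∎

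## 4 The Mobility of the $k$-CNF Solution Space

It remains to show that random formulas are mobile. Local rearrangements of solutions were studied by Semerjian [2008] with the cavity method. For large $k$, below density about $2^k\ln k/k$, most variables of a typical solution are known to be changeable by flipping at most $\ln n$ variables [Coja-Oghlan and Pachon-Pinzon, 2011].

Theorem 2 needs more than this. The moves must be linearly independent and have few conflicts, and the exceptional solutions must be exponentially rare. We also want to cover small $k$.

**Theorem 9.** *Fix $k$, $r>0$ and $\varepsilon\in(0,1)$, and let $F=F_k(n,rn)$. There are $K,\theta>0$ such that:*

*(a) if $(k,r)$ is admissible, then w.h.p. $F$ is $((1-\varepsilon)n,Kn,2^{-\theta n})$-mobile;*

*(b) if $k=3$, then w.h.p. either $F$ is $((1-\varepsilon)n,Kn,2^{-\theta n})$-mobile or $\#F<2^{n/3}$.*

### 4.1 Proofs

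We use the *whitening* process (see [Maneva et al., 2007]). Under a solution $x$, a variable *supports* a clause if its literal is the only true literal of that clause. Put $W_0(x)=\emptyset$. Let $W_{j+1}(x)$ be the set of variables $i$ such that every clause supported by $i$ contains a variable of $W_j(x)$ other than $i$. By induction these sets increase with $j$. The *level* of a variable is the first $j$ for which it lies in $W_j(x)$.

We show that variables of bounded level give independent moves, and then bound the number of solutions for which whitening stalls.

**Lemma 10.** *Fix $k,r,J$ and $\varepsilon>0$. There is $K$ such that w.h.p. $F_k(n,rn)$ has a set $\mathcal V$ of moves with at most $Kn$ conflicting pairs and the following property. For every solution $x$, the set $\mathcal V$ contains at least $|W_J(x)|-\varepsilon n$ independent moves valid at $x$.*

*Proof.* Work in the bipartite graph of variables and clauses. Call a variable *tame* if its ball of radius $4J+2$ induces a tree with at most $\Delta$ vertices. The graph converges locally, in probability, to a Poisson Galton–Watson tree. So for a large constant $\Delta$, w.h.p. all but $\varepsilon n$ variables are tame.

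Let $\mathcal V$ consist of the nonempty sets of variables contained in the ball of radius $2J$ around a tame variable. The centers of two conflicting moves are at distance at most $4J+2$. Hence at most $\Delta4^\Delta n$ pairs conflict.

Fix a solution $x$ and a tame variable $i\in W_J(x)$. For each clause supported by $i$, select another variable of that clause with lower level. Repeat this at each selected variable. Let $v_i$ consist of $i$ and all selected variables. Levels decrease at each step, so $v_i\in\mathcal V$.

The variables of $v_i$ and the clauses used in the construction form a subtree of the ball. Flipping $v_i$ leaves every clause satisfied, for the following reasons.

- A clause used in the construction contains a selected variable whose literal was false and becomes true.
- Any other clause meets $v_i$ in at most one variable, since the ball has no cycle. That variable does not support the clause, or the clause would have been used. So some true literal remains.

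Finally, every variable of $v_i$ other than $i$ has lower level than $i$. In a nonempty sum of moves $v_i$, an index $i$ of highest level therefore cannot cancel. The moves are independent. ∎

The next lemma is a first-moment bound in the style of Maneva and Sinclair [2008] and Achlioptas and Ricci-Tersenghi [2009]. It combines two counts, one of partial assignments and one of full solutions. Put $q=kr/2^k$. For $u\in(0,1]$, put $\nu=qu^{k-1}$ and

$$f(u)=u\ln2+H(u)-u\nu/k-2(1-u)\nu+u\ln(1-e^{-\nu}),$$

$$g(u)=\ln2+H(u)-r2^{-k}-(1-u)\nu+u\ln(1-e^{-\nu}).$$

**Lemma 11.** *Let $\beta\ge0$, and suppose that every $u\in(0,1]$ satisfies*

$$f(u)<0\quad\text{or}\quad g(u)<\beta\ln2. \tag{2}$$

*For every $\varepsilon\in(0,1)$ there are $J$ and $\theta>0$ such that w.h.p. at most $2^{(\beta-\theta)n}$ solutions $x$ of $F_k(n,rn)$ have $|W_J(x)|<(1-\varepsilon)n$.*

*Proof.* By continuity there is $\theta>0$ with $\min\{f,\,g-\beta\ln2\}\le-3\theta$ on $[\varepsilon,1]$. Let $\delta>0$ be small, and put $J=\lceil1/\delta\rceil$.

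Suppose that $|W_J(x)|<(1-\varepsilon)n$. Some $j<J$ has $|W_{j+1}(x)\setminus W_j(x)|\le\delta n$. Let $U$ be the complement of $W_j(x)$, and write $|U|=un$, so that $u>\varepsilon$. Then:

(i) no clause has at most one variable outside $U$ and all its literals on $U$ false;

(ii) all but at most $\delta n$ variables of $U$ support a clause lying inside $U$.

A clause violating (i) would either be false under $x$, or be supported by a variable of $W_j(x)$ while containing no other variable of $W_j(x)$. Both are impossible. Property (ii) holds because each variable outside $W_{j+1}(x)$ supports a clause inside $U$.

Replace the number of clauses by a Poisson variable of mean $rn$. It equals $\lceil rn\rceil$ with probability $\Omega(n^{-1/2})$, so upper bounds on expectations transfer back at the cost of a factor $O(\sqrt n)$. Disjoint classes of clauses now have independent Poisson counts.

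Properties (i) and (ii) depend only on $U$ and the restriction $x|_U$. Fix these. The clauses forbidden by (i) have expected count $(u\nu/k+2(1-u)\nu)n+O(1)$. For each $i\in U$, the clauses inside $U$ supported by $i$ have expected count $\nu+O(1/n)$. All these classes are disjoint.

There are at most $e^{H(\delta)n}$ choices for the exceptions in (ii), and $\nu\ge q\varepsilon^{k-1}$. So for small $\delta$, uniformly in $u\in[\varepsilon,1]$, the expected number of pairs $(U,x|_U)$ satisfying (i) and (ii) is at most

$$\exp\big((f(u)+\theta)n+O(1)\big).$$

We can instead count pairs $(U,x)$ with $x$ a full solution. The clauses false under $x$ are forbidden, and have expected count $r2^{-k}n$. So are the clauses supported by a variable outside $U$ whose other variables lie in $U$. These have expected count $(1-u)\nu n+O(1)$. The expected number of pairs $(U,x)$ is thus at most

$$\exp\big((g(u)+\theta)n+O(1)\big).$$

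Sum over the at most $n$ values of $u$ and apply Markov's inequality. W.h.p. the values with $f(u)\le-3\theta$ contribute no solution, and the others contribute at most $2^{\beta n}e^{-\theta n}$ solutions. ∎

We now verify condition (2) in each range.

**Lemma 12.** *Condition (2) holds for all $u\in(0,1]$ in each of these cases:*

- *with $\beta=0$ under (R1), (R2) or (R3);*
- *with $\beta=1-k^{\zeta-1}/4$ under (R4);*
- *with $\beta=1/3$ for $k=3$ and every $r>0$.*

*Proof.* Write $H(u)=-u\ln u+u\,\ell(u)$, where

$$\ell(u)=1-\sum_{j\ge1}\frac{u^j}{j(j+1)}.$$

Every truncation of this series is an upper bound on $\ell$. From $1-e^{-\nu}\le\nu$ we get

$$f(u)/u\le\ln(2qu^{k-2})+\ell(u). \tag{3}$$

From $\ln(1-e^{-\nu})\le\ln\nu-\nu/2+\nu^2/24$ we get

$$\frac{f(u)}u\le\ln(2qu^{k-2})+\ell(u)-\frac\nu k-\frac{2(1-u)\nu}u-\frac\nu2+\frac{\nu^2}{24}. \tag{4}$$

*Case (R1).* The right side of (4) is

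$$\ln r-r+\ell(u)+ru/2+r^2u^2/96 .$$

Since $\ell(u)\le1-u/2-u^2/6$ and $r<1$, this is at most $1+\ln r-r<0$.

*Case (R2).* For $k=3$ the right side of (4) is

$$\Phi_r(u)=\ln\frac{3ru}4+\ell(u)-\frac{r(12u-7u^2)}{16}+\frac{3r^2u^4}{512}.$$

It increases with $r$ as long as $r(12u-7u^2)\le16$, and in particular for $r\le2$. Moreover,

$$\Phi_2(u)\le P(u):=\ln\frac{3u}2+1-2u+\frac{17u^2}{24}-\frac{u^3}{12}-\frac{u^4}{40}-\frac{u^5}{30}.$$

The function $P$ is concave on $(0,1]$, since $P''(u)\le17/12-u^{-2}-u/2\le-1/12$. We have $P(0.9)<-0.02$ and $|P'(0.9)|<0.002$. The tangent at $0.9$ shows that $P<0$ on $(0,1]$.

*Case (R3).* Here $q\le1/3$. The function $\ln u+1-u/2-u^2/6$ increases on $(0,1]$ and equals $1/3$ at $u=1$. So (3) gives $f(u)/u\le\ln(2/3)+1/3<0$.

*Case (R4).* Here $q\le(1-\zeta)\ln k$. Put $t=k^{\zeta/2-1}$. If $u\le1-t$, then for large $k$, (3) gives

$$f(u)/u\le\ln(2e\ln k)-(k-2)t<0.$$

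If $u>1-t$, then $H(u)\le t\ln(ek)=o(k^{\zeta-1})$, while

$$u\ln(1-e^{-\nu})\le-e^{-q}/2\le-k^{\zeta-1}/2 .$$

So $g(u)<\ln2-k^{\zeta-1}/4\le\beta\ln2$ for large $k$.

*Case $k=3$, arbitrary $r$.* Put $a=0.4625$, which exceeds $\frac23\ln2$. It suffices to show that $f(u)<0$ or $g(u)\le\ln2-a$.

The quantity $H(u)-(1-u)\nu+u\ln(1-e^{-\nu})$ is the negative of a relative entropy. Hence $g(u)\le\ln2-r/8$, which settles $r\ge3.7$.

For $r\le3.7$ and $u\le1/3$, monotonicity in $r$ gives

$$f(u)/u\le\Phi_{3.7}(u)\le\ln(2.775u)+1-3.275u+1.46u^2 .$$

The last function is increasing and is below $-0.007$ at $u=1/3$. So $f(u)<0$.

Finally let $u\ge1/3$, and put $R=1+1/(3u^2)$. Since $r/8=\nu/(3u^2)$,

$$g(u)=\ln2+H(u)-(R-u)\nu+u\ln(1-e^{-\nu}).$$

Maximizing over $\nu>0$ gives

$$\ln2-g(u)\ \ge\ R\,H(u/R)-H(u)=\int_0^u\ln\frac{R-t}{1-t}\,dt\ \ge\ u\ln\Big(1+\frac2{3u^2(2-u)}\Big).$$

The last step is the midpoint bound for a convex integrand. The right side exceeds $a$ exactly when

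$$(2-u)\,u^2(e^{a/u}-1)<2/3 .$$

By its power series, $u^2(e^{a/u}-1)-au$ decreases in $u$, and at $u=1/3$ it is below $0.18$. The left side is therefore at most

$$(2-u)(au+0.18)\le\frac{(2a+0.18)^2}{4a}<0.661 .$$

This completes the last case. ∎

*Proof of Theorem 9.* Take $\beta$ from Lemma 12, and apply Lemma 11 and then Lemma 10, each with $\varepsilon/2$. W.h.p. all but $2^{(\beta-\theta)n}$ solutions have $(1-\varepsilon)n$ independent valid moves in $\mathcal V$. So $F$ has the stated mobility whenever $\#F\ge2^{\beta n}$. This proves (b).

For (a) we need $\#F\ge2^{\beta n}$ w.h.p. When $k\le3$ we have $\beta=0$, and this is just satisfiability. It is known for $k=2$ and $r<1$ [Chvátal and Reed, 1992], and for $k=3$ and $r\le3$ [Frieze and Suen, 1996].

For $k\ge4$ we use a bound of Achlioptas, Coja-Oghlan and Ricci-Tersenghi, stated as Theorem 5.2 of [Coja-Oghlan and Pachon-Pinzon, 2011]. If $q\le k\ln2-k^2/2^k$, then w.h.p.

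$$\tfrac1n\ln\#F\ge\ln2+r\ln(1-2^{-k})-0.99\,q/2^k .$$

Their formulas have distinct clauses, as ours do w.h.p. The right side is at least $\ln2-2q/k$. This is positive under (R3), and it exceeds $\beta\ln2$ under (R4). ∎

## 5 Conclusion

We reduced LPN to the conjunction of any mobile CNF formula with random XOR-clauses, and proved that random $k$-CNF formulas of admissible density are mobile. Under low-noise LPN, no solver handles these random CNF-XOR formulas in polynomial time at the phase transition, and none refutes them at any XOR-clause density below 1. Under exponential LPN, the exponential scaling seen in experiments is unavoidable in those regions and in a band of satisfiable densities.

Two questions remain. First, our band in the satisfiable region has logarithmic width under Conjecture 1, and an unspecified linear width under Conjecture 2. We have not shown that it contains every satisfiable point at which CryptoMiniSAT was observed to scale exponentially. Second, our corollaries stop at XOR-clauses of width $n^{1/2+\varepsilon}$. Whether much shorter XOR-clauses lead to polynomial-time queries is a natural question for the design of hashing-based counters.
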